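# An Accelerated Relative Inexact Proximal Gradient Method with an Explicit Linesearch and Optimal Rates under Unknown Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal gradient method of Bello-Cruz, Gonçalves, Melo and Mohr solves one proximal subproblem per iteration, with unit parameter and up to a relative error, and then searches along a segment. Its iterates converge. For Lipschitz gradients it has rate $O(1/k)$ and finds an $\eta$-approximate stationary solution in $O(\eta^{-2})$ iterations. We accelerate this scheme while keeping the unit parameter, the single inexact subproblem and the explicit linesearch. For a merely continuous gradient, the new iterates converge to the solution nearest to the starting point. Their rate is $o(1/k^2)$ if the gradient is Lipschitz near that solution. For a locally $\nu$-Hölder gradient, with unknown exponent and constant, we obtain the optimal rate $O(k^{-(1+3\nu)/2})$ for every $\nu\in(0,1]$. We also obtain the optimal stationarity complexity $O(\eta^{-2/(1+3\nu)})$ for $\nu>\sqrt2-1$, which is $O(\eta^{-1/2})$ in the Lipschitz case.

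**Keywords:** Acceleration · Explicit linesearch · Hölder continuous gradient · Iteration complexity · Relative error rule

**Mathematics Subject Classification:** 65K05 · 90C25 · 90C60

## 1 Introduction

We consider the convex problem
$$\min_{x\in\mathbb E}\ F(x):=f(x)+g(x)\tag{1}$$
on a finite-dimensional Euclidean space $\mathbb E$. Here $f:\mathbb E\to\mathbb R$ is convex and continuously differentiable, and $g:\mathbb E\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. The solution set $S_*$ is assumed nonempty, and $F_*$ is the optimal value.

With $\operatorname{prox}_g(x):=\arg\min_y\{g(y)+\frac12\|y-x\|^2\}$, the relaxed proximal gradient iteration is
$$y_k=\operatorname{prox}_{\lambda_kg}(x_k-\lambda_k\nabla f(x_k)),\qquad x_{k+1}=x_k+\beta_k(y_k-x_k).$$
Backtracking on $\lambda_k$ costs a new subproblem at every trial. An *explicit linesearch* keeps $\lambda_k$ constant and backtracks on $\beta_k$ instead [2–4]. This suits problems in which the proximal operator has to be approximated by an inner solver.

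Bello-Cruz, Gonçalves, Melo and Mohr [1] combined an explicit linesearch on $f$, for $\lambda_k\equiv1$, with a relative error criterion. For the resulting IPG-ELS method they proved three results:

- convergence of the iterates without any Lipschitz assumption;
- the rate $O(1/k)$ when the $\beta_k$ stay away from zero;
- the stationarity complexity $O(\eta^{-2})$ when $\nabla f$ is Lipschitz on $\operatorname{dom}g$.

A better exponent in the rate requires a different method. Indeed, for $g=0$ and $f(x)=|x|^m/m$ with $m>2$, exact IPG-ELS started near $0$ is gradient descent with unit step, and its values have order $k^{-m/(m-2)}$.

We propose an accelerated method, AIPG-ELS. Each iteration solves one subproblem with unit parameter, under a weaker criterion than that of [1], and performs a linesearch that involves only $f$. No smoothness constant or exponent is supplied.

| Assumption on $\nabla f$ | Quantity | IPG-ELS [1] | This paper |
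|---|---|---|---|
| continuous | limit of $x_k$ | some solution | solution nearest to $x_0$ |
| Lipschitz near the limit | $F(x_k)-F_*$ | $O(1/k)$ | $o(1/k^2)$ |
| locally $\nu$-Hölder, $\nu<1$ | $F(x_k)-F_*$ | no rate | $O(k^{-(1+3\nu)/2})$ |
| Lipschitz | stationarity | $O(\eta^{-2})$ | $O(\eta^{-1/2})$ |
| locally $\nu$-Hölder, $\sqrt2-1<\nu<1$ | stationarity | no bound | $O(\eta^{-2/(1+3\nu)})$ |

The first two rows use one linesearch tolerance, and the remaining rows use a slightly larger one. Proposition 5.2 gives a single sequence satisfying the first and third rows together. Our linesearch evaluates $\nabla f$ at trial points, which that of [1] does not. All our complexity bounds cover these evaluations too.

Accelerated exponents are known when the proximal parameter can be chosen freely. FISTA [5] has inexact versions with relative errors [6–8]. The universal methods of Nesterov [9] and of Li and Lan [10] attain the Hölder rates, the latter with one exact proximal step per iteration. Optimal or nearly optimal stationarity bounds appear in [11–13]. These methods adapt the proximal parameter to the curvature of $f$ or to the iteration counter. To our knowledge, the best previous rate with an explicit linesearch is $o(1/k)$, even for exact subproblems [2,3]. Our contribution is to reach the optimal exponents in the setting of [1], while retaining convergence for every continuously differentiable $f$.

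Several ingredients are borrowed. We use Nesterov's estimate functions [14] and his additive linesearch tolerance [9]. Gradients are taken at the averaged iterate and controlled by cocoercivity, as in [10,15]. Momentum is combined with a dual update, as in primal-dual methods with known constants [16,17]. The limit is selected by vanishing Tikhonov regularization [18–20], and stationarity comes from accumulative regularization [11,21]. The new ingredient is the basic step of Section 4, which extracts an accelerated descent inequality with an arbitrarily small stepsize from one inexact unit subproblem.

Section 2 collects auxiliary facts, and Section 3 discusses the error criterion. Section 4 describes the method and its linesearch. Section 5 proves the convergence and complexity results, and Section 6 concludes.

## 2 Preliminary

For $\varepsilon\ge0$ and $x\in\operatorname{dom}g$, let
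$$\partial_\varepsilon g(x):=\{s: g(u)\ge g(x)+\langle s,u-x\rangle-\varepsilon\ \text{ for all }u\}.$$
The *tangent* of $f$ at $y$ is $f(y)+\langle\nabla f(y),\cdot-y\rangle$, and
$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0.$$
We write $q_a:=\frac12\|\cdot-a\|^2$ and $\ln_+t:=\ln\max\{1,t\}$. Given the starting point $x_0$, we put $q:=q_{x_0}$, let $x_*$ be the projection of $x_0$ onto $S_*$, and set $R:=\|x_0-x_*\|$.

We use the stationarity notion of [1].

**Definition 2.1 ($\eta$-Approximate Stationary Solution).** A point $x\in\operatorname{dom}g$ is an $\eta$-approximate stationary solution of (1), with residual pair $(v,\varepsilon)$, if $v\in\nabla f(x)+\partial_\varepsilon g(x)$ and $\max\{\|v\|,\varepsilon\}\le\eta$.

For $M>0$ and $\nu\in(0,1]$, we call $\nabla f$ *$(M,\nu)$-Hölder* on a set if $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu$ there. For a closed ball $B$, the concentric ball with $m$ times its radius is denoted by $mB$. The symbol $C_\nu$ stands for constants that depend only on $\nu$.

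The next three lemmas are standard. We include proofs in the form needed here.

**Lemma 2.1 (Local Cocoercivity).** *Let $\nabla f$ be $(M,\nu)$-Hölder on $3B$. Let $\ell$ be a convex combination of tangents of $f$ at points of $B$, with slope $p$. Then, for $x\in B$,*
$$f(x)-\ell(x)\ge\frac{\nu}{1+\nu}M^{-1/\nu}\|\nabla f(x)-p\|^{1+1/\nu}.$$

*Proof.* Let $\delta:=\nabla f(x)-p\neq0$ and $\tau:=(\|\delta\|/M)^{1/\nu}$. Then $\tau\le\operatorname{diam}B$, so $u:=x-\tau\delta/\|\delta\|\in3B$. Hence
$$0\le(f-\ell)(u)\le(f-\ell)(x)-\tau\|\delta\|+\frac{M\tau^{1+\nu}}{1+\nu}=(f-\ell)(x)-\frac{\nu}{1+\nu}\tau\|\delta\|.\qquad\square$$

**Lemma 2.2 (Averaged Recursion).** *If $\xi_{k+1}\le(1-\alpha_k)\xi_k+\alpha_kb_k$, where $\alpha_k\in[0,1]$ and $\sum\alpha_k=\infty$, then $\limsup\xi_k\le\limsup b_k$.*

*Proof.* For $b>\limsup b_k$ and large $k$, we have $(\xi_{k+1}-b)_+\le(1-\alpha_k)(\xi_k-b)_+$. Thus $(\xi_k-b)_+\to0$. $\square$

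**Lemma 2.3 (Nearest Solution).** *If $(u_k)$ is bounded and $F(u_k)\to F_*$, then $\liminf q(u_k)\ge q(x_*)$. If also $\limsup q(u_k)\le q(x_*)$, then $u_k\to x_*$.*

*Proof.* By lower semicontinuity, all accumulation points lie in $S_*$. On that set, $x_*$ is the unique minimizer of $q$. $\square$

## 3 Inexact proximal solutions

Given a center $w$ and a slope $c$, our subproblem is
$$\min_y\ \langle c,y\rangle+g(y)+\tfrac12\|y-w\|^2.$$
Its exact solution is $\operatorname{prox}_g(w-c)$. The subproblem of [1] has $(w,c)=(x,\nabla f(x))$.

**Definition 3.1.** A point $y\in\operatorname{dom}g$ is an *inexact proximal solution for $(w,c)$* if
$$w-c-y\in\partial_\varepsilon g(y)\quad\text{with}\quad\varepsilon=\tfrac12\|w-y\|^2.\tag{2}$$

The exact solution satisfies (2). Condition (2) says that the affine function
$$u\mapsto g(y)-\tfrac12\|w-y\|^2+\langle w-c-y,u-y\rangle\tag{3}$$
is a minorant of $g$. We call it the *cut* at $y$.

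### 3.1 Related concepts of inexact proximal solutions

Condition (2) is a relative error rule of the type introduced by Solodov and Svaiter [22]. The rule of [1], written for a general pair $(w,c)$, asks for a triple $(\tilde x,v,\varepsilon)$ with
$$v\in c+\partial_\varepsilon g(\tilde x)+\tilde x-w,\tag{4}$$
$$g(\tilde x-v)-g(\tilde x)-\langle c,v\rangle+\tfrac{1+b_1}2\|v\|^2+(1+b_2)\varepsilon\le\tfrac{b_0}2\|w-\tilde x\|^2,\tag{5}$$
where $b_0\in[0,1)$, $b_1>1$ and $b_2\ge1$. The next result shows that the inner solvers discussed in [1] can be used here with the same stopping tests.

**Proposition 3.1 (Comparison of the Criteria).** *If (4) and (5) hold, then $y:=\tilde x-v$ satisfies (2).*

*Proof.* By (5), $y\in\operatorname{dom}g$. Put $d:=w-y$. By (4), $d-c\in\partial_\varepsilon g(\tilde x)$. Therefore $d-c\in\partial_{\varepsilon'}g(y)$, where
$$\varepsilon':=\varepsilon+g(y)-g(\tilde x)+\langle d-c,v\rangle.$$
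Since $w-\tilde x=d-v$, inequality (5) gives
$$\varepsilon'\le\tfrac12\|d-v\|^2-\tfrac12\|v\|^2+\langle d,v\rangle=\tfrac12\|d\|^2.\qquad\square$$

## 4 Accelerated Inexact Proximal Gradient Method

We first describe one iteration. A *state* consists of:

- a point $x\in\operatorname{dom}g$ and an anchor $a\in\mathbb E$;
- affine minorants $\ell_f\le f$ and $\ell_g\le g$, with slopes $p$ and $s$;
- a weight $\gamma\in(0,1]$ and a trial stepsize $\bar h\in\{\frac14,\frac18,\dots\}$.

Only the slopes of the minorants need to be stored.

> **Basic Step**, with parameters $\mu\in(0,\gamma]$ and $\omega>0$
>
> **1. Center and slope.** Set
> $$z=a-\frac{p+s}{\gamma},\qquad r=\sqrt{2\bar h/\gamma},\qquad t=\min\{1,1/r\},\qquad\sigma=\min\{1,r\},$$
> $$w=x+t(z-x),\qquad c=\sigma\big(\nabla f(x)+\mu(x-a)\big)-(1-\sigma)s.$$
>
> **2. Inexact proximal subproblem.** Find an inexact proximal solution $y$ for $(w,c)$. Let $\ell_g'$ be its cut.
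>
> **3. Linesearch.** For $h=\bar h,\bar h/2,\dots$, set $\theta=h/r$, $\beta=h/\sigma$ and $x^+=x+\beta(y-x)$. Accept the first $h$ for which
> $$h\|\nabla f(x^+)-\nabla f(x)\|^2\le\tfrac12D(x,x^+)+\theta\omega.\tag{6}$$
>
> **4. Update.** Let $\ell_f'$ be the tangent of $f$ at $x^+$. Keep $a$, and set
> $$\ell_f^+=\ell_f+\theta(\ell_f'-\ell_f),\qquad\ell_g^+=\ell_g+\frac\theta\sigma(\ell_g'-\ell_g),$$
> $$\gamma^+=(1-\theta)\gamma+\theta\mu,\qquad\bar h^+=\min\{\tfrac14,2h\}.$$

The method depends on an arbitrary $\rho>0$ and on one of the two nondecreasing tolerance functions
$$\text{(A)}\quad\omega(\gamma)=\rho^2\gamma,\qquad\qquad\text{(B)}\quad\omega(\gamma)=\frac{\rho^2\gamma}{1+\ln(1/\gamma)}.$$

> **Accelerated Inexact Proximal Gradient Method with an Explicit Linesearch (AIPG-ELS)**
>
> **1. Initialization.** Given $x_0\in\mathbb E$, find an inexact proximal solution $x_1$ for $(x_0,\nabla f(x_0))$. Let $\ell_g$ be its cut and $\ell_f$ the tangent of $f$ at $x_1$. Set $a=x_0$, $\gamma_1=1$, $\bar h_1=\frac14$ and
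> $$\Gamma_1=\tfrac12\|x_1-x_0\|^2+\tfrac12\|\nabla f(x_1)-\nabla f(x_0)\|^2.$$
>
> **2. Iteration $k\ge1$.** Set $\mu_k=\gamma_k$ if $\Gamma_k>\rho^2$, and $\mu_k=\gamma_k/2$ otherwise. Perform a basic step with parameters $\mu_k$ and $\omega_k=\omega(\gamma_k)$. Set $\Gamma_{k+1}=(1-\theta_k)\Gamma_k$.

**Remark 4.1 (The Two Regimes).** When $r\ge1$, the step compensates for the unit proximal parameter by moving the center only a fraction $1/r$ of the way from $x$ to $z$. When $r<1$, that fraction would exceed one. The step then mixes the gradient with $-s$ and gives the new cut the larger weight $\theta/\sigma$. This second regime is what permits stepsizes much smaller than $\gamma$. The worst-case analysis requires such stepsizes when $\nu<1/3$.

We begin by checking that the step is well defined.

**Lemma 4.1 (Finite Linesearch Termination).** *The linesearch terminates, and every trial satisfies*
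$$\theta=\beta t,\qquad\theta^2\le h\gamma/2,\qquad\theta\le\tfrac12,\qquad\beta\le1,\qquad\theta/\sigma\le1.\tag{7}$$
*In particular, a basic step produces a state.*

*Proof.* Inequality (6) holds once $\|\nabla f(x^+)-\nabla f(x)\|^2\le\omega/r$. By continuity, this is true for small $h$.

The identity $\theta=\beta t$ follows from $\sigma/t=r$. Next, $\theta^2=h^2\gamma/(2\bar h)\le h\gamma/2\le1/8$. If $r\ge1$, then $\beta=h$ and $\theta/\sigma=\theta$. If $r<1$, then $\beta=\theta$ and $\theta/\sigma=h/r^2\le\gamma/2$. Thus $x^+$, $\ell_f^+$, $\ell_g^+$ and $\gamma^+$ are convex combinations. $\square$

If a step rejects at least one trial, its last rejected point is $\hat x=2x^+-x$. With $\hat\delta:=\nabla f(\hat x)-\nabla f(x)$ and the accepted $h$, the failure of (6) at $2h$ gives
$$\|\hat\delta\|^2>\omega/r,\qquad4h\|\hat\delta\|^2>D(x,\hat x).\tag{8}$$
These inequalities prevent stalling, even when $\nabla f$ is only continuous.

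**Lemma 4.2 (Nonsummable Weights).** *Consider an infinite sequence of consecutive basic steps in which $(x_k)$ is bounded and $\gamma_k,\omega_k$ are bounded away from zero. Then $\sum\theta_k=\infty$.*

*Proof.* Suppose that $\sum\theta_k<\infty$. Since $(r_k)$ is bounded, $h_k=r_k\theta_k\to0$. A step without rejection has $h_k\ge h_{k-1}$, so infinitely many steps have a rejection.

Along a subsequence of those steps, $(x_k,\hat x_k)$ converges to some $(u,\hat u)$. By (8), $\nabla f(u)\ne\nabla f(\hat u)$ and $D(u,\hat u)=0$. The latter says that $u$ minimizes $D(\cdot,\hat u)$, so $\nabla f(u)=\nabla f(\hat u)$. This is a contradiction. $\square$

Under Hölder continuity the argument becomes quantitative. Define
$$Q(\gamma,\omega):=1+\big(M^2(\omega\sqrt\gamma)^{\nu-1}\big)^{1/(1+3\nu)}.$$

**Lemma 4.3 (Hölder Condition and Linesearch Complexity).** *Let $\nabla f$ be $(M,\nu)$-Hölder on $9B$. Consider $n$ consecutive basic steps with $x_1,\dots,x_{n+1}\in B$, $\gamma_k\ge\underline\gamma>0$ and $\omega_k\ge\underline\omega>0$. Then $n$ and the total number of linesearch trials are at most*
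$$C_\nu\Big[Q(\underline\gamma,\underline\omega)\Big(1+\sum_{k=1}^n\frac{\theta_k}{\sqrt{\gamma_k}}\Big)+\log_2\frac1{\bar h_1}\Big].$$

*Proof.* Put $\kappa:=(1-\nu)/(4\nu)$. Let $H\le\frac14$ be the largest power of two with
$$H^{1+\kappa}\le\frac{\nu}{2(1+\nu)}M^{-1/\nu}\big(\underline\omega^2\underline\gamma/2\big)^\kappa.$$
Then $H^{-1/2}\le C_\nu Q(\underline\gamma,\underline\omega)$. Define the integers $j_k:=\log_2(\bar h_k/H)$ and $J:=\log_2(1/H)$, so that $j_k\le J$.

Suppose step $k$ has a rejection. By (8), $\|\hat\delta\|^4>\underline\omega^2\underline\gamma/(2\bar h_k)$. Lemma 2.1, applied to the ball $3B$, and (8) then give
$$\bar h_{k+1}=2h_k>\frac{\nu}{2(1+\nu)}M^{-1/\nu}\|\hat\delta\|^{4\kappa}\ge H^{1+\kappa}\bar h_k^{-\kappa}.$$
Hence a rejection implies
$$j_k\ge j_{k+1}\ge-\kappa j_k.\tag{9}$$

Let $V(j):=\max\{(1+\kappa)j,-j\}\ge0$. Call step $k$ *good* if $j_k\ge0$ and it has at most one rejection. There are three cases.

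- A good step has $j_{k+1}\in\{j_k,j_k+1\}$, so $V$ increases by at most $1+\kappa$. Moreover, $\theta_k/\sqrt{\gamma_k}=h_k/\sqrt{2\bar h_k}\ge\sqrt{H/8}$.
- If $j_k<0$, then (9) excludes a rejection. Thus $j_{k+1}=j_k+1$, and $V$ decreases by one.
- If there are at least two rejections, then $-\kappa j_k\le j_{k+1}\le j_k-1$, which forces $j_k\ge1$. Hence $V(j_{k+1})\le\max\{(1+\kappa)(j_k-1),\kappa j_k\}\le V(j_k)-1$.

If $m$ steps are good, it follows that $n-m\le(1+\kappa)m+V(j_1)$. Therefore
$$n\le(2+\kappa)\sqrt{8/H}\sum_{k=1}^n\frac{\theta_k}{\sqrt{\gamma_k}}+(1+\kappa)J+\log_2\frac1{\bar h_1}.$$
Since $J\le2H^{-1/2}$, this proves the bound on $n$.

A step with $m_k$ trials has $j_{k+1}\le j_k+2-m_k$. Also, $j_k$ can decrease only at a rejection, so (9) gives $j_{n+1}\ge\min\{j_1,-\kappa J\}$. Consequently, $\sum_km_k\le2n+(1+\kappa)J$. $\square$

## 5 Convergence and Complexity Analysis of the AIPG-ELS Method

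To a state we associate the estimate function and the gap
$$\Psi:=\ell_f+\ell_g+\gamma q_a,\qquad\mathcal G_\mu:=F(x)+\mu q_a(x)-\min\Psi.$$
The minimizer of $\Psi$ is $z$. Since $\ell_f+\ell_g\le F$,
$$F(x)+\mu q_a(x)\le\mathcal G_\mu+F(u)+\gamma q_a(u)\qquad\text{for all }u.\tag{10}$$
For $\mu=\gamma$, the gap is a sum of three nonnegative terms:
$$\mathcal G_\gamma=(f-\ell_f)(x)+(g-\ell_g)(x)+\frac1{2\gamma}\|p+s+\gamma(x-a)\|^2.\tag{11}$$

All the results below rest on the following contraction, which uses no regularity of $\nabla f$ beyond the test (6).

**Proposition 5.1 (Key Inequality).** *A basic step with parameters $\mu,\omega$ satisfies*
$$\mathcal G_\mu^+\le(1-\theta)\mathcal G_\mu+\theta\omega.$$

*Proof.* Let $\varphi:=f+\mu q_a$, and let $T$ be the tangent of $\varphi$ at $x^+$. Put
$$d:=w-y,\qquad\delta:=\nabla\varphi(x^+)-\nabla\varphi(x),\qquad\hat\ell:=T+\ell_g+\frac{\ell_g'-\ell_g}\sigma.$$
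The slope of $\ell_g'-\ell_g$ is $d-c-s=d-\sigma(\nabla\varphi(x)+s)$. So the slope of $\hat\ell$ is
$$G=\delta+d/\sigma.$$

Although $\hat\ell$ need not be a minorant of $T+g$, it satisfies
$$(T+g)(y)\le\hat\ell(y)+\frac{\|d\|^2}{2\sigma},\qquad(1-t)\hat\ell(x)\le(1-t)(T+g)(x).\tag{12}$$
The first inequality follows from $\ell_g'(y)=g(y)-\frac12\|d\|^2$, $\ell_g(y)\le g(y)$ and $1-1/\sigma\le0$. For the second, either $t=1$, or $\sigma=1$ and $\hat\ell=T+\ell_g'$.

Since $y=(1-t)x+tz-d$, we have $\hat\ell(y)=(1-t)\hat\ell(x)+t\hat\ell(z)-\langle G,d\rangle$. Convexity of $g$, (12) and $\theta=\beta t$ give
$$\begin{aligned}
(\varphi+g)(x^+)&\le(1-\beta)(T+g)(x)+\beta(T+g)(y)\\
&\le(1-\theta)(T+g)(x)+\theta\hat\ell(z)-\beta\Big(\langle G,d\rangle-\frac{\|d\|^2}{2\sigma}\Big)\\
&=(1-\theta)(T+g)(x)+\theta\hat\ell(z)-\frac h2\|G\|^2+\frac h2\|\delta\|^2.
\end{aligned}$$
The last line uses $d=\sigma(G-\delta)$ and $\beta\sigma=h$.

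By (6) and $h\mu\le\frac14$,
$$\begin{aligned}
\frac h2\|\delta\|^2&\le h\|\nabla f(x^+)-\nabla f(x)\|^2+h\mu^2\|x^+-x\|^2\\
&\le\frac12D(x,x^+)+\frac\mu4\|x^+-x\|^2+\theta\omega=\frac12(\varphi-T)(x)+\theta\omega.
\end{aligned}$$
As $\frac12\le1-\theta$ and $\varphi\ge T$, we obtain
$$(\varphi+g)(x^+)\le(1-\theta)(\varphi+g)(x)+\theta\hat\ell(z)-\frac h2\|G\|^2+\theta\omega.\tag{13}$$

On the other hand, $\ell_f'+\mu q_a\ge T$, so the update gives $\Psi^+\ge(1-\theta)\Psi+\theta\hat\ell$. Using $\Psi=\min\Psi+\gamma q_z$, we get
$$\min\Psi^+\ge(1-\theta)\min\Psi+\theta\hat\ell(z)-\frac{\theta^2}{2(1-\theta)\gamma}\|G\|^2.$$
By (7), the coefficient of $\|G\|^2$ is at most $h/2$ in absolute value. Subtracting this inequality from (13) completes the proof. $\square$

We now turn to the AIPG-ELS iterates. Let $E_k$ be the gap $\mathcal G_{\mu_k}$ of the $k$-th state. Let $K$ be the first index with $\Gamma_K\le\rho^2$, with $K=\infty$ if there is none. Set
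$$\bar R:=\sqrt{R^2+4\rho^2},\qquad B_0:=\{u:\|u-x_0\|\le8\bar R+\sqrt{2\Gamma_1}\}.$$

**Lemma 5.1 (Basic Bounds).** *All iterates lie in $B_0$. For $k\ge K$,*
$$E_k\le2\rho^2\gamma_k,\qquad F(x_k)-F_*\le\tfrac12\gamma_k\bar R^2,\qquad q(x_k)\le\bar R^2.\tag{14}$$

*Proof.* The sequence $(\mu_k)$ is nonincreasing, and Proposition 5.1 gives
$$E_{k+1}\le(1-\theta_k)E_k+\theta_k\omega_k-(\mu_k-\mu_{k+1})q(x_{k+1}).\tag{15}$$
By (11), $E_1\le\Gamma_1$. For $k\le K$ we have $\gamma_k=1$, and induction gives $E_k\le\Gamma_k+\rho^2$. For $k<K$, inequality (10) with $u=x_*$ then yields $q(x_k)\le\Gamma_1+\rho^2+R^2/2$, so $x_k\in B_0$.

For $k\ge K$ we have $\gamma_{k+1}=(1-\theta_k/2)\gamma_k$ and $\omega_k\le\rho^2\gamma_k$. Starting from $E_K\le2\rho^2$, induction in (15) gives $E_k\le2\rho^2\gamma_k$. Finally, (10) gives
$$\frac{F(x_k)-F_*}{\gamma_k}+\frac12q(x_k)\le\frac{E_k}{\gamma_k}+q(x_*)\le\frac{\bar R^2}2,\tag{16}$$
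which proves the remaining claims. $\square$

The first theorem needs only the standing assumptions on (1).

**Theorem 5.1 (Convergence of the AIPG-ELS Method).** *For either tolerance, $K<\infty$, $\gamma_k\to0$ and $F(x_k)\to F_*$. With tolerance (B), moreover, $x_k\to x_*$ and $F(x_k)-F_*=o(\gamma_k)$.*

*Proof.* Suppose that $\sum\theta_k<\infty$. Since $\gamma_{k+1}\ge(1-\theta_k/2)\gamma_k$, both $\gamma_k$ and $\omega_k$ stay away from zero. This contradicts Lemmas 4.2 and 5.1. Thus $\sum\theta_k=\infty$, which gives $K<\infty$ and $\gamma_k\to0$. By (14), $F(x_k)\to F_*$.

For $k\ge K$ we have $\mu_k-\mu_{k+1}=\theta_k\gamma_k/4$. Divide (15) by $\gamma_{k+1}$ and put $\alpha_k:=\theta_k/(2-\theta_k)$. This gives
$$\frac{E_{k+1}}{\gamma_{k+1}}\le(1-\alpha_k)\frac{E_k}{\gamma_k}+\alpha_k\Big(\frac{2\omega_k}{\gamma_k}-\frac12q(x_{k+1})\Big).$$
With tolerance (B), $\omega_k/\gamma_k\to0$. By Lemma 2.3, $\liminf q(x_k)\ge q(x_*)$. Lemma 2.2 therefore yields $\limsup E_k/\gamma_k\le-q(x_*)/2$. By (16),
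$$\limsup_{k\to\infty}\Big[\frac{F(x_k)-F_*}{\gamma_k}+\frac12q(x_k)\Big]\le\frac12q(x_*).$$
Hence $q(x_k)\to q(x_*)$ and $F(x_k)-F_*=o(\gamma_k)$. Lemma 2.3 gives $x_k\to x_*$. $\square$

For the nonasymptotic bounds we use the following hypothesis.

**(H)** $\nabla f$ is $(M,\nu)$-Hölder on $9B_0$.

By compactness, (H) holds for some $M$ whenever $\nabla f$ is locally $\nu$-Hölder. For $\gamma\in(0,1]$, let $k(\gamma)$ be the first index $k\ge K$ with $\gamma_k\le\gamma$. Since $\theta_k\le\frac12$, we have $\gamma_{k(\gamma)}\ge\frac34\gamma$. Define
$$N(\gamma):=\frac{Q(\gamma,\rho^2\gamma)}{\sqrt\gamma}=\frac1{\sqrt\gamma}+\Big(\frac M{\rho^{1-\nu}\gamma}\Big)^{2/(1+3\nu)},\qquad\Lambda:=\ln_+\frac{\Gamma_1}{\rho^2}.$$

**Theorem 5.2 (Convergence Rates of the AIPG-ELS Method).**

*(a) Use tolerance (A) and assume (H). For every $\gamma\in(0,1]$, the index $k(\gamma)$ and the number of linesearch trials preceding it are at most*
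$$C_\nu(1+\Lambda\sqrt\gamma)N(\gamma).$$
*Moreover, $F(x_k)-F_*\le\gamma\bar R^2/2$ for all $k\ge k(\gamma)$. In particular,*
$$F(x_k)-F_*=O\big(k^{-(1+3\nu)/2}\big).$$

*(b) Use tolerance (B), and assume only that $\nabla f$ is $\nu$-Hölder on a neighborhood of $x_*$. Then*
$$F(x_k)-F_*=o\big(k^{-(1+3\nu)/2}(\ln k)^{(1-\nu)/2}\big).$$
*For $\nu=1$, this is $o(1/k^2)$.*

*Proof.* Since $\Gamma_k\le\Gamma_1\exp(-\sum_{i<k}\theta_i)$, the definition of $K$ gives $\sum_{i<K}\theta_i\le\Lambda+\frac12$. For $i\ge K$, we have $\gamma_{i+1}^{-1/2}\ge(1+\theta_i/4)\gamma_i^{-1/2}$. Thus
$$\sum_{i<k}\frac{\theta_i}{\sqrt{\gamma_i}}\le\Lambda+\frac12+\frac4{\sqrt{\gamma_k}}\qquad(k\ge K).\tag{17}$$

(a) The steps preceding $k(\gamma)$ have $\gamma_i\ge\gamma$ and $\omega_i\ge\rho^2\gamma$. Lemma 4.3 with $B=B_0$, together with (17), gives the count. The bound on the values follows from (14). The rate follows because $N(\gamma)=O(\gamma^{-2/(1+3\nu)})$.

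(b) Choose a ball $B$ centered at $x_*$ such that $\nabla f$ is Hölder on $9B$. By Theorem 5.1, there is $k_0\ge K$ with $x_k\in B$ for $k\ge k_0$. Apply Lemma 4.3 to steps $k_0,\dots,k-1$, with $\underline\gamma=\gamma_k$ and $\underline\omega=\omega_k$. By (17),
$$k=O\Big(\frac{Q(\gamma_k,\omega_k)}{\sqrt{\gamma_k}}\Big)=O\Big(\big[\gamma_k^{-2}(1+\ln(1/\gamma_k))^{1-\nu}\big]^{1/(1+3\nu)}\Big).$$
For each $k$, either $\gamma_k\le k^{-2}$ or $\ln(1/\gamma_k)\le2\ln k$. In both cases,
$$\gamma_k=O\big(k^{-(1+3\nu)/2}(\ln k)^{(1-\nu)/2}\big).$$
The claim now follows from $F(x_k)-F_*=o(\gamma_k)$. $\square$

**Remark 5.1 (Optimality).** Take $\gamma=2\varepsilon/\bar R^2$ in part (a), where $\varepsilon\le\bar R^2/(2(1+\Lambda)^2)$. Accuracy $\varepsilon$ then costs at most
$$C_\nu\Big[\frac{\bar R}{\sqrt\varepsilon}+\Big(\frac{M\bar R^2}{\rho^{1-\nu}\varepsilon}\Big)^{2/(1+3\nu)}\Big]$$
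subproblems and evaluations of $(f,\nabla f)$. In sufficiently high dimension, first-order methods need $\Omega((MR^{1+\nu}/\varepsilon)^{2/(1+3\nu)})$ evaluations in the worst case [23]. So the exponent is optimal for every $\rho$ and every $\nu\in(0,1]$. When $\rho$ is comparable to $R$, the second term also has the optimal dependence on $M$ and $R$.

For $\nu<1$, part (b) pays a logarithm for convergence of the iterates. The following selection rule, which evaluates $F$ occasionally, removes that loss.

> **Selection Procedure.** Run AIPG-ELS with tolerance (A). At each index $k_n:=k(4^{-n})$, $n\ge0$, put $x_{n,0}:=x_{k_n}$ and do the following before resuming.
>
> **1.** For $i=1,\dots,n$, copy the $k_n$-th state and reset $\gamma=4^{i-n}$ and $\bar h=\frac14$. Perform basic steps with $\mu=4^{i-n}$ and $\omega=\rho^24^{-n}$ until their weights $\theta$ sum to at least $\ln_+(4^iq(x_{k_n})/\rho^2)$. Call the final point $x_{n,i}$.
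>
> **2.** Report $\bar x_n:=x_{n,i_n}$, where $i_n$ is the largest $i$ with $F(x_{n,i})\le F(x_{k_n})+4\rho^24^{-n}$.

**Proposition 5.2 (Convergence at the Optimal Rate).** *The selection procedure is well defined, and $\bar x_n\to x_*$. Under (H), the latest point reported after a total of $m$ basic steps has objective error $O(m^{-(1+3\nu)/2})$. The same holds if $m$ counts linesearch trials.*

*Proof.* Raising $\gamma$ does not decrease $\min\Psi$. By (14) and Proposition 5.1, the gap during run $(n,i)$ is therefore at most
$$2\rho^24^{-n}+\exp\Big(-\sum\theta\Big)4^{i-n}q(x_{k_n}),$$
where the sum is over the steps already made in that run. By (10), all points of the run satisfy $q\le\frac32\bar R^2$, so they lie in $B_0$. Lemma 4.2 shows that the run ends. At its end, (10) gives
$$F(x_{n,i})-F_*+4^{i-n}\big(q(x_{n,i})-q(x_*)\big)\le3\rho^24^{-n}.\tag{18}$$

Fix $i\ge1$ and let $n\to\infty$. By (18), $F(x_{n,i})\to F_*$, so $\liminf_nq(x_{n,i})\ge q(x_*)$ by Lemma 2.3. Using (18) again,
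$$F(x_{n,i})-F_*\le(3\rho^2+o(1))4^{-n}.$$
Thus $i$ passes the test in Step 2 for all large $n$, and so $i_n\to\infty$. Now (18) gives $\limsup q(\bar x_n)\le q(x_*)$. Step 2 and (14) give $F(\bar x_n)-F_*\le2\bar R^24^{-n}$. Hence $\bar x_n\to x_*$ by Lemma 2.3.

Under (H), apply Lemma 4.3 with $\underline\gamma=4^{-n}$ and $\underline\omega=\rho^24^{-n}$. Run $(n,i)$ costs at most
$$C_\nu2^{-i}\big(1+\ln(4^i\bar R^2/\rho^2)\big)N(4^{-n}).$$
Sum over $i$ and over the indices up to $n+1$, and add the cost of the main run from Theorem 5.2(a). The work needed to report $\bar x_{n+1}$ is then $O(4^{2n/(1+3\nu)})$. Since $\bar x_n$ has error $O(4^{-n})$, the rate follows. $\square$

We finish with stationarity. The next procedure adapts the accumulative regularization of [11] to the basic step.

> **Refinement Procedure.** Given $\eta>0$, run AIPG-ELS with tolerance (A). At each index $k_n=k(4^{-n})$, copy the state and set
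> $$x^0=x_{k_n},\qquad\gamma^0=\gamma_{k_n},\qquad u^0=\gamma^0(x^0-x_0),\qquad e_0=\gamma^0\big(2\rho^2+\tfrac12q(x^0)\big).$$
> Then perform the following stages $j=1,2,\dots$ on the copy.
>
> **1.** Set the weight to $\gamma^j=\min\{1,4^j\gamma^0\}$, the anchor to $a^j=x^{j-1}-u^{j-1}/\gamma^j$, and $\bar h$ to $\frac14$. Put $e_j=4^{-j}(j+1)^{-4}e_0$.
>
> **2.** Perform basic steps with $\mu=\gamma^j$ and $\omega=e_j/2$ until their weights $\theta$ sum to at least $5$. Let $x^j,p^j,s^j$ be the final point and slopes. Set $u^j=\gamma^j(x^j-a^j)$ and $v^j=\nabla f(x^j)+s^j$.
>
> **3.** If $\max\{\|v^j\|,e_j\}\le\eta$, stop and return $(x^j,v^j,e_j)$. Otherwise, if $\|u^j\|>\eta/2$, discard the copy and resume the main run.

Superscripts here are stage indices.

**Theorem 5.3 (Complexity of an $\eta$-Approximate Stationary Solution).** *Under the standing assumptions alone, the refinement procedure terminates. It returns an $\eta$-approximate stationary solution $x^j$ with residual pair $(v^j,e_j)$. Under (H), as $\eta\downarrow0$, the total number of subproblems and linesearch trials is at most*
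$$C_\nu\Big[\sqrt{\frac{\bar R}\eta}+\Big(\frac{M\bar R}{\rho^{1-\nu}\eta}\Big)^{2/(1+3\nu)}\Big]+O\Big(\eta^{-\frac{1-\nu^2}{\nu(1+3\nu)}}\ln^2\frac1\eta\Big).\tag{19}$$
*This is $O(\eta^{-2/(1+3\nu)})$ for $\nu>\sqrt2-1$. In particular, it is $O(\eta^{-1/2})$ for a locally Lipschitz gradient.*

*Proof.* **The gaps.** By (14), the copied state has $\mathcal G_{\gamma^0}\le e_0$, and
$$2\rho^2\gamma^0\le e_0\le\gamma^0\bar R^2.$$
Suppose that the gap is at most $e_{j-1}$ before stage $j$. Step 1 preserves $\gamma(x-a)$ and does not decrease $\gamma$. By (11), it does not increase the gap. By Proposition 5.1, the gap remains at most $e_{j-1}$ during the stage. At the end it is at most
$$\exp(-5)e_{j-1}+e_j/2\le e_j,$$
because $e_{j-1}\le64e_j$.

**The movement.** The function $F+\gamma^jq_{a^j}$ is $\gamma^j$-strongly convex. By (10), every point of stage $j$, including $x^{j-1}$, is within $\sqrt{2e_{j-1}/\gamma^j}$ of its minimizer. Every such point $x$ therefore satisfies
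$$\|x-x^{j-1}\|\le2\sqrt{2e_{j-1}/\gamma^j}\le2^{2-j}\sqrt2\,\bar R.$$
Since $\|x^0-x_0\|\le\sqrt2\bar R$, all points are within $5\sqrt2\bar R$ of $x_0$ and lie in $B_0$. Each stage thus ends, by Lemma 4.2. Furthermore,
$$\|u^j-u^{j-1}\|=\gamma^j\|x^j-x^{j-1}\|\le2\sqrt{2\gamma^je_{j-1}}\le\frac{4\sqrt2\,\gamma^0\bar R}{j^2}.$$
Summing, and using $\|u^0\|\le\sqrt2\gamma^0\bar R$, we obtain
$$\|u^j\|\le11\gamma^0\bar R\qquad\text{for all }j.\tag{20}$$

**Termination.** By (11), $s^j\in\partial_{e_j}g(x^j)$ and $(f-\ell_f)(x^j)\le e_j$. The same identity gives
$$\|v^j\|\le\|\nabla f(x^j)-p^j\|+\sqrt{2e_j}+\|u^j\|.\tag{21}$$
In particular, any returned triple satisfies Definition 2.1.

The minorant $\ell_f$ is a convex combination of tangents at points of $B_0$, so $(x^j,p^j)$ is bounded. Suppose a refinement had infinitely many stages. As $p^j\in\partial_{e_j}f(x^j)$ and $e_j\to0$, every accumulation point $(x,p)$ would satisfy $p=\nabla f(x)$. The first two terms in (21) would then tend to zero, and one of the tests in Step 3 would eventually apply. So every refinement ends.

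Let $n_\eta$ be the first $n$ with $22\bar R\,4^{-n}\le\eta$. By (20), the refinement at $k_{n_\eta}$ cannot be discarded. The procedure therefore stops there at the latest.

**The count.** Assume (H), and let $\eta$ be small. Then $4^{-n_\eta}\ge\eta/(88\bar R)$. By Theorem 5.2(a), the main run costs at most $C_\nu N(\eta/\bar R)$. By Lemma 4.3, stage $j$ costs at most
$$C_\nu\frac{Q(\gamma^j,e_j/2)}{\sqrt{\gamma^j}}=C_\nu\Big[(\gamma^j)^{-1/2}+\big(M^2(e_j/2)^{\nu-1}(\gamma^j)^{-1-\nu}\big)^{1/(1+3\nu)}\Big].$$
If $\gamma^j=4^j\gamma^0<1$, this is at most
$$C_\nu\Big[2^{-j}+\big(16^{-\nu j}(j+1)^4\big)^{1/(1+3\nu)}\Big]N(\gamma^0).$$
The bracket is summable in $j$, and $N(4^{-n})$ at least doubles with $n$. Hence these stages cost at most $C_\nu N(\eta/\bar R)$ over all $n\le n_\eta$. This gives the first term of (19).

It remains to count the stages with $\gamma^j=1$. Lemma 2.1 gives
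$$\|\nabla f(x^j)-p^j\|^{1+1/\nu}\le(1+1/\nu)M^{1/\nu}e_j.$$
By (21), there is thus a constant $b=b(M,\nu)>0$ such that, for $\eta\le1$, a refinement ends once $e_j\le b\eta^{1+1/\nu}$. For $n\le n_\eta$, the number $e_0$ is at least a fixed multiple of $\eta$, so it exceeds this threshold when $\eta$ is small. Every executed stage therefore has $e_j\ge b\eta^{1+1/\nu}/64$.

It follows that there are $O(\ln(1/\eta))$ stages in each of the $O(\ln(1/\eta))$ refinements. Each stage with $\gamma^j=1$ costs
$$O\big(e_j^{-(1-\nu)/(1+3\nu)}\big)=O\big(\eta^{-(1-\nu^2)/(\nu(1+3\nu))}\big).$$
This proves (19). Finally, $(1-\nu^2)/\nu<2$ exactly when $\nu>\sqrt2-1$. $\square$

For $g=0$, Definition 2.1 requires $\|\nabla f(x)\|\le\eta$. In sufficiently high dimension this takes $\Omega((MR^\nu/\eta)^{2/(1+3\nu)})$ first-order evaluations in the worst case [24]. The exponent in Theorem 5.3 is therefore optimal for $\nu>\sqrt2-1$.

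## 6 Conclusions

One relative inexact subproblem with unit parameter per iteration, followed by an explicit linesearch, suffices for the optimal objective rate in every Hölder class with $\nu\in(0,1]$. It also suffices for convergence to the nearest solution when the gradient is merely continuous. For Lipschitz gradients, the bounds $O(1/k)$ and $O(\eta^{-2})$ of [1] become $o(1/k^2)$ and $O(\eta^{-1/2})$.

Some questions remain. We have not shown that (19) is optimal for $\nu\le\sqrt2-1$. Our rates require regularity of $\nabla f$ on a ball of $\mathbb E$, whereas the stationarity theorem of [1] requires it on $\operatorname{dom}g$, and neither hypothesis contains the other. The method has not been tested numerically.
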